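# Young's axioms do not determine Shapley explanations of monotone classifiers, even approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual argument for Shapley explanations is that no other explanation satisfies local accuracy, missingness, symmetry and consistency. This argument imposes the axioms on all real-valued models. We ask what it gives for monotone binary classifiers, which game theory calls simple games.

Our main result is that the axioms then fail to determine the explanation within any constant factor. For every large $d$ we construct an explanation that satisfies all four axioms, and a classifier with $d$ features, such that a group of features with total Shapley value $O(d^{-1/2})$ receives a constant share of the attribution. The explanation is invariant under renaming features and under adding irrelevant ones.

The second result covers weighted voting games. The axioms force the Shapley values of such a game if and only if all its relevant voters are interchangeable.

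# 1 Introduction

Many automated decisions are binary and monotone. A loan is granted or refused, and an extra favourable item in the application never turns approval into refusal. To explain such a decision, one divides it among the features of the input. The best-known method is the SHAP-explanation of Lundberg and Lee [2].

This method is usually justified by a uniqueness theorem, derived from Young's characterization of the Shapley value [3]. Van Batenburg [1] proved a corrected version of that theorem and showed that symmetry cannot be left out. His proof turns an arbitrary cooperative game into a model, so it needs the axioms for every real-valued model. Someone who works only with monotone binary classifiers has reason to demand the axioms only for those.

Game theory has met this issue before. Monotone binary classifiers are simple games, and their Shapley value is the Shapley–Shubik index [5]. Shapley [4] asked for an axiomatic foundation within the simple games alone. Dubey [6] found that Shapley's axioms do not suffice for monotone simple games, and he replaced additivity by the transfer axiom. Later characterizations such as [10, 11, 12] keep a form of this axiom.

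Young's theorem needs no additivity and holds on many subclasses. Examples are superadditive games [3], the additive group generated by the subgames of one game [7], constant-sum games [8] and real-valued monotone games [9]. The last three results use games that are not simple, as does Young's own argument.

For simple games with three players, non-uniqueness is elementary, and we claim no novelty for it. However, a small perturbation on a finite class says little about large models. Every new feature adds equations and inequalities, and the slack in the inequalities becomes exponentially small. One could therefore hope that uniqueness returns for a method that treats all numbers of features at once, or at least that every admissible explanation is close to SHAP. We show that both hopes fail.

**Main contributions:** Chapter 2 gives the definitions and states the main result, Theorem 6. Chapter 3 gives an explicit index that satisfies the axioms, and uses it to find the weighted voting games on which the axioms force the Shapley values. Chapter 4 proves Theorem 6. Two probabilistic lemmas are proved in Appendix A.

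# 2 Explanations and simple games

## 2.1 Monotone classifiers

We use the setting of [1]. A point $x\in\mathcal X$ comes with an injective map $h_x:\{0,1\}^d\to\mathcal X$ and a set $A\subseteq[d]$ of active indices, where $h_x(1_A)=x$. A model $f$ has the simplified model $f_x(S)=f(h_x(1_S))$. We call $f$ a *monotone classifier* at $x$ if $f_x$ is non-decreasing and $\{0,1\}$-valued on the subsets of $A$.

We impose the four axioms of [1] on these models only.

- *Local accuracy:* $f_x(\emptyset)+\sum_i\phi_i(f,x)=f(x)$.
- *Missingness:* $\phi_i(f,x)=0$ for $i\notin A$.
- *Restricted symmetry:* indices that are interchangeable on the subsets of $A$ get equal values.
- *Restricted consistency:* $\phi_i$ does not decrease if all marginal contributions of $i$ within $A$ weakly increase.

## 2.2 Simple games and power indices

As in [4], we take an infinite universe of players, here $\mathbb N$. Adding an irrelevant feature then does not change the game. We write $X+i=X\cup\{i\}$ and $X-i=X\setminus\{i\}$, and $\triangle$ denotes symmetric difference.

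**Definition 1 (Simple game):** A *simple game* is a non-decreasing function $v:\mathcal P(\mathbb N)\to\{0,1\}$ that depends on finitely many players. Constant functions are allowed. The *swings* of player $i$ are the members of
$$C_i(v)=\{X: v(X+i)\ne v(X-i)\}.$$
A player without swings is *null*. A *power index* gives every simple game a real vector $(\psi_i(v))_{i\in\mathbb N}$ that vanishes at the null players.

All events below depend on finitely many players. Let $\mathbb P_t$ be the law of a set that contains each player independently with probability $t$, and put
$$\mu(E)=\int_0^1\mathbb P_t(E)\,dt,\qquad \mu_0(E)=\int_{1/3}^{2/3}\mathbb P_t(E)\,dt.$$
Owen's formula [13] for the Shapley value reads
$$\mathrm{Sh}_i(v)=\mu(C_i(v)).$$

For a finite set $K$, let $E^K$ consist of the sets that agree outside $K$ with some member of $E$. For $t\in[1/3,2/3]$, each pattern on $K$ has probability at least $3^{-|K|}$. Hence
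$$\mu_0(E^K)\le 3^{|K|}\mu_0(E).\tag{1}$$

## 2.3 Properties

Young's axioms take the following form.

**Property 2 (Efficiency):** $\sum_i\psi_i(v)=v(\mathbb N)-v(\emptyset)$.

**Property 3 (Symmetry):** $\psi_{\sigma(i)}(\sigma v)=\psi_i(v)$ for every permutation $\sigma$, where $(\sigma v)(X)=v(\sigma^{-1}X)$.

**Property 4 (Strong monotonicity):** If $C_i(v)\subseteq C_i(w)$, then $\psi_i(v)\le\psi_i(w)$.

We call a power index with these three properties a *Young index*.

**Lemma 5:** Let $\psi$ be a Young index. For a monotone classifier $f$ at $x$, put $v(X)=f_x(X\cap A)$ and $\phi_i(f,x)=\psi_i(v)$. Then $\phi$ satisfies the four axioms of Section 2.1.

*Proof.* Inactive indices are null, which gives missingness. Efficiency gives local accuracy. Transposing two interchangeable indices fixes $v$, so symmetry gives restricted symmetry. Marginal contributions are 0 or 1, so increasing them means enlarging the set of swings. Strong monotonicity therefore gives restricted consistency. ∎

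We can now state the main result.

**Theorem 6:** There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$ there are a Young index $\psi$, a simple game $v_n$ on $n+n^2$ players and a set $W$ of these players such that
$$\sum_{i\in W}\mathrm{Sh}_i(v_n)\le\frac1{n+1}\qquad\text{and}\qquad\sum_{i\in W}\psi_i(v_n)\ge c.$$

For $d$ features, take $n=\lfloor\sqrt d\rfloor-1$ and apply Lemma 5. A group with total Shapley value at most $2/\sqrt d$ then receives at least $c$. In particular, some feature receives a positive value that is at least $c\sqrt d/2$ times its Shapley value.

# 3 Counterexample: weighted voting games

For a set $T$ of three players and any $X$, we restrict $v$ to $T$ by fixing all other players as in $X$. We call this restriction *lopsided with leader $a$* if it equals $a\wedge(b\vee c)$ or $a\vee(b\wedge c)$.

In a lopsided restriction, let $\xi_i(T,X)$ be $2$ for the leader and $-1$ for the other two players. In every other restriction, let it be $0$.

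**Lemma 7:** For $T=\{i,j,k\}$, the number $\xi_i(T,X)$ is determined by the swings of $i$ among the four sets that agree with $X$ outside $\{j,k\}$.

*Proof.* View the indicator of these swings as a function of $j$ and $k$. Monotonicity gives the following equivalences.

- It is $j\vee k$ exactly for the restriction $i\wedge(j\vee k)$.
- It is $\neg(j\wedge k)$ exactly for $i\vee(j\wedge k)$.
- It is $j\wedge\neg k$ exactly for $j\wedge(i\vee k)$ and $k\vee(i\wedge j)$, and likewise with $j$ and $k$ exchanged.

These cover all six lopsided restrictions. ∎

**Lemma 8:** If two non-null players of $v$ are not interchangeable, then $v$ has a lopsided restriction.

*Proof.* Call the players $i,j$, and let $u_Z$ be the function of $i,j$ obtained by fixing the other players as in $Z$. After possibly exchanging $i$ and $j$, some $u_X$ equals the variable $i$. Also, some $u_Y$ depends on $j$. Choose such $X,Y$, avoiding $i$ and $j$, with $|X\triangle Y|$ minimal. Then $u_Z$ is constant for every other $Z$ between $X\cap Y$ and $X\cup Y$.

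Suppose $X$ and $Y$ are comparable. By monotonicity no $u_Z$ between them is constant, so they differ in one player $k$. The restriction to $\{i,j,k\}$ is then $i\wedge(j\vee k)$ or $i\vee(j\wedge k)$.

Otherwise take $k\in X\setminus Y$ and $l\in Y\setminus X$. We have $u_{X-k}=0$ and $u_{X+l}=1$. The function $u_{X-k+l}$ is constant or one of $j$, $i\wedge j$, $i\vee j$. So we can fix $j$ in such a way that it does not depend on $i$. The restriction to $\{i,k,l\}$ is then $k\wedge(i\vee l)$ or $l\vee(i\wedge k)$. ∎

Let $m_T(v)$ be the $\mu_0$-measure of the sets at which the third mixed difference of $v$ in the directions $T$ is non-zero. Define
$$\psi^*_i(v)=\mathrm{Sh}_i(v)+10^{-4}\sum_{T\ni i,\ |T|=3}m_T(v)^2\int\xi_i(T,X)\,d\mu_0(X).$$
A simple game is *weighted* if $v(X)=1$ exactly when $\sum_{i\in X}a_i\ge q$, for some weights $a_i\ge0$ and some quota $q$.

**Theorem 9:** The index $\psi^*$ is a Young index. For a weighted game $v$, the following are equivalent:

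1. every Young index equals $\mathrm{Sh}$ at $v$;
2. $\psi^*(v)=\mathrm{Sh}(v)$;
3. all non-null players of $v$ are interchangeable.

*Proof.* Triples containing a null player contribute nothing. Symmetry is clear, and efficiency follows from $\sum_{i\in T}\xi_i=0$.

Let $C_i(v)\subseteq C_i(w)$, with difference $E$. Fix $T=\{i,j,k\}$ and write $I_T$ for the integral of $\xi_i$. The third mixed difference is a second difference of $1_{C_i}$. Together with Lemma 7, this shows that the integrands of $m_T$ and $I_T$ change only on $E^{\{j,k\}}$. By (1), $m_T$ changes by at most $9\mu(E)$ and $I_T$ by at most $27\mu(E)$.

A lopsided restriction has third difference $-1$, so $|I_T|\le2m_T$. With $M_T=\max(m_T(v),m_T(w))$, the product $m_T^2I_T$ therefore changes by at most $63M_T^2\mu(E)$.

In either game, (1) gives $m_T\le9\,\mathrm{Sh}_j$ and $m_T\le9\,\mathrm{Sh}_k$. Since $\sum_{j<k}\mathrm{Sh}_j\mathrm{Sh}_k\le1/2$, we get $\sum_{T\ni i}M_T^2\le81$. The Shapley value grows by $\mu(E)$ and $63\cdot81<10^4$, so $\psi^*$ is strongly monotonic.

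Now (3) implies (1) by symmetry and efficiency, and (1) implies (2). Suppose (3) fails. By Lemma 8 some restriction is lopsided, and it occurs on a set of positive $\mu_0$-measure. The leader of any lopsided restriction has strictly greater weight than the other two players. Hence $\sum_ia_i(\psi^*_i(v)-\mathrm{Sh}_i(v))>0$, so (2) fails. ∎

The index $\psi^*$ stays within a constant factor of $\mathrm{Sh}$. Theorem 6 requires a different construction.

# 4 A Young index far from the Shapley values

Our game is a threshold function whose ties are broken by many extra players, each responsible for a sparse set of ties. It is a variant of Wegener's monotone address function [14]. The index will be the Shapley value, corrected by payments from the other players to the tie-breakers.

A payment must be computable from the swings of either party alone. Moreover, the sum of a player's payments must not react too strongly to extra swings. The tests of Section 4.2 achieve the first goal, and the penalty of Section 4.3 achieves the second.

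Throughout, $n$ is large and $H=n^2$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We use the measure $\lambda=n\mu_0\le n\mu$.

## 4.1 The classifier

View $[n]$ as a path. The *address* of $X$ is $X\cap[n]$, and $e(X)$ is the number of edges of the path inside $X$. Define the *level*
$$\ell(X)=|X\cap[n]|+20\,e(X)-q.$$
Adding a player of $[n]$ raises the level by $1$, $21$ or $41$. Sets of level zero are *ties*.

There are at most $21n$ levels and $\lambda$ has total mass $n/3$. So we can choose the integer $q$ with $\lambda(\ell=0)\ge1/63$. The addresses of one level form an antichain, and the LYM inequality says that $\sum_R\binom n{|R|}^{-1}\le1$ for an antichain. This gives
$$\mu(\ell=s)\le\frac1{n+1},\qquad\lambda(\ell=s)\le1\qquad\text{for every }s.\tag{2}$$

We will move between levels by random steps. Let $\Gamma$ be a graph on the players with maximum degree at most $4$, and let $V$ be a set of players with $n/2\le|V|\le n$. A player of $V$ is *free* at $X$ if it has no neighbour in $X$.

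We call $X$ *typical* if at least $10^{-4}n$ free players lie inside $X$ and at least $10^{-4}n$ lie outside. A *step up* adds a uniformly random absent free player, and a *step down* removes a uniformly random present one. Unless stated otherwise, $\Gamma$ is the path and $V=[n]$, so that a step changes the level by exactly one.

**Lemma 10:**

(a) The sets that are not typical have $\lambda$-measure at most $e^{-cn}$.

(b) Start from a measure that is at most $C\lambda$ and is carried by sets at bounded distance from typical sets, and take one step. The joint measure of the chosen player and the starting set is at most $C'/n$ times the product of counting measure and $\lambda$. The measure of the resulting set is at most $C'\lambda$.

(c) For $s=\pm5$ and $j\in[n]$, the typical sets of level $s$ that contain $j$ and its neighbours have $\lambda$-measure at least $c$.

For $j\in[n]$, let $\mathcal N_j(Y)$ be the set of ties that are comparable with $Y$ and have the form $Y\triangle K$, where $K\subseteq[n]-j$ and $|K|=|\ell(Y)|$.

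We next colour the addresses. We write $\chi(X)$ for the colour of the address of $X$, and $\mathcal T_h$ for the ties of colour $h$.

**Lemma 11:** There is a colouring $\chi:\mathcal P([n])\to[H]$ such that the following hold for all addresses $R$, all distinct $j,k\in[n]$, all colours $g,h$ and all $4\le r\le46$.

(a) If $|\mathcal N_j(R)|\ge n^{7/2}$, then at least a fraction $1/(2H)$ of $\mathcal N_j(R)$ has colour $h$.

(b) At most $2n^r/H$ addresses at distance $r$ from $R$ have colour $h$.

(c) $\lambda\{X\in\mathcal T_h:\chi(X\triangle\{j,k\})=g\}\le2/H^2$. In particular, $\lambda(\mathcal T_h)\le2/H$.

Both lemmas are proved in Appendix A. Fix such a colouring and a set $W=\{y_1,\dots,y_H\}$ of players outside $[n]$. Define
$$v_n(X)=1\iff \ell(X)>0,\ \text{ or }\ \ell(X)=0\text{ and }y_{\chi(X)}\in X.$$
This game is monotone, because the level is strictly increasing in the address. We have $C_{y_h}(v_n)=\mathcal T_h$, so (2) gives
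$$\sum_{y\in W}\mathrm{Sh}_y(v_n)\le\frac1{n+1}.\tag{3}$$

## 4.2 Tests

A symmetric index cannot use the names of the players, so it has to try every labelling. A *frame* is an injection $\pi:[n]\to\mathbb N$. It carries the path, the level, the colouring and all related notions to $M=\pi([n])$. We leave $\pi$ out of the notation where it is clear.

**Definition 12 (Test):** A *test* is a tuple $(\pi,h,y,j)$ with $h\in[H]$, $y\notin M$ and $j\in M$. It is run as follows.

1. Draw $X$ from $\lambda$, conditioned on being typical with $|\ell(X)|=5$.
2. Draw $P^0$ uniformly from $\mathcal N_j(X-j)\cap\mathcal T_h$, and draw $P^1$ uniformly from $\mathcal N_j(X+j)\cap\mathcal T_h$.

A game *passes* if it agrees with the function
$$Z\mapsto 1\big[\ell(Z)>0,\text{ or }\ell(Z)=0\text{ and }y\in Z\big]$$
at every set that equals $X$, $P^0$ or $P^1$ outside $\{y,j\}$. The sets $O^b=P^b\triangle\{j\}$ are the *holes* of the run.

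For $Y=X\pm j$, the number $r=|\ell(Y)|$ lies between $4$ and $46$. Choosing $r$ pairwise non-adjacent free players shows that $|\mathcal N_j(Y)|\ge cn^r$. By Lemma 11(a), step 2 is therefore well defined, and each outcome has probability at most $CHn^{-r}$. We sum over the at most $n^r$ possible differences and use (1). This gives, for every event $E$,
$$\Pr(X\in E)\le C\lambda(E),\qquad \Pr(P^b\in E)\le CH\,\lambda(E\cap\mathcal T_h).\tag{4}$$

The next lemma says that $y$ and $j$ can each read off the outcome from their own swings. It needs the game to be both binary and monotone.

**Lemma 13:** For a simple game $v$, each of the following conditions is equivalent to passing.

(a) $P^0,P^1\in C_y(v)$ and $O^0,\,O^1,\,X+j,\,X-j\notin C_y(v)$.

(b) $P^0-y,\,P^1+y\in C_j(v)$ and $P^0+y,\,P^1-y\notin C_j(v)$. Moreover, both of $X\pm y$ lie in $C_j(v)$ if $\ell(X-j)<0<\ell(X+j)$, and neither does otherwise.

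*Proof.* Consider $v$ as a function of $y$ and $j$. Passing requires it to be $y\vee j$ at $P^0$ and $y\wedge j$ at $P^1$. A monotone function of two bits is their conjunction exactly when one given bit matters if the other is present, and does not matter if the other is absent. Disjunction is dual. So these two requirements are equivalent to the conditions on $P^b$ and $O^b$ in (a), and also to those on $P^b\pm y$ in (b).

Assume that they hold. There are three cases at $X$.

*Case $\ell(X-j)>0$:* Here $P^0\subseteq X-j$, so the function at $X$ is $y\vee j$ or $1$. Passing requires $1$. This holds exactly when $y$ has no swing there, and exactly when $j$ has none.

*Case $\ell(X+j)<0$:* Here $X+j\subseteq P^1$, so the function is $y\wedge j$ or $0$. Passing requires $0$, and we conclude in the same way.

*Case $\ell(X-j)<0<\ell(X+j)$:* Here $X-j\subseteq P^0$ and $P^1\subseteq X+j$. So the function is $0$ when both players are absent and $1$ when both are present. Passing requires it to equal $j$. This holds exactly when $y$ has no swing there, and exactly when $j$ has two. ∎

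Let $D_{yj}(Z)$ be the mixed difference of $v$ in the directions $y$ and $j$. It is also known to both players:
$$D_{yj}(Z)=1_{C_y}(Z+j)-1_{C_y}(Z-j)=1_{C_j}(Z+y)-1_{C_j}(Z-y).\tag{5}$$
Given a frame and a colour $g$, we measure how much the two players interact on that colour by
$$u_g(y,j)=H\,\lambda\{Z\in\mathcal T_g:D_{yj}(Z)\ne0\}.$$

We say that $v$ *confirms* a test if it passes with probability greater than $1-\eta$. For suitable absolute constants $\eta,\theta>0$, the following three lemmas hold for every simple game $v$. Their proofs are in Section 4.4.

**Lemma 14:** At most $C$ frames occur in tests that $v$ confirms.

**Lemma 15:** If $v$ confirms $(\pi,h,y,j')$, then $u_h(y,j)\ge\theta$ for every $j\in M$.

**Lemma 16:** For every frame, every colour $g$ and every $j\in M$, we have $\sum_{y\notin M}u_g(y,j)^2\le72$.

## 4.3 The index

A single new swing of $y$ could fill a hole for many partners $j$ at once, and so cancel many payments. To prevent this, we discount holes that lie next to a colour on which $y$ is seen to act.

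Put $\omega_g(y,j)=\min\{1,(2u_g(y,j)/\theta-1)_+\}$. This weight is $0$ for $u_g\le\theta/2$ and $1$ for $u_g\ge\theta$. The *penalty* of a run and the *score* of a test are
$$p(v)=\sum_{b=0}^1\ \sum_{k\in M-j}\omega_{\chi(O^b\triangle\{k\})}(y,j),\qquad s(v)=\mathbb E\big[1_{v\text{ passes}}\,(1-p(v))_+\big].$$

For distinct players $y,j$, let $\tau_{yj}(v)$ be the maximum of $(s(v)-1+\eta)_+/\eta$ over all tests $(\pi,h,y,j)$. The maximum exists, because up to permutations of null players there are finitely many such tests. If $\tau_{yj}(v)>0$, then $v$ confirms every maximizing test, and neither $y$ nor $j$ is null.

For a small absolute constant $\kappa>0$, define
$$\psi_i(v)=\mathrm{Sh}_i(v)+\frac{\kappa}{nH}\Big(\sum_{j\ne i}\tau_{ij}(v)-\sum_{y\ne i}\tau_{yi}(v)\Big).$$

*Proof of Theorem 6.* The index vanishes at null players. It is efficient because the payments cancel, and symmetric because all frames are tried. It remains to prove strong monotonicity and to evaluate $\psi(v_n)$.

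For any test and any two games we have
$$s(v)-s(w)\le\Pr\big(v\text{ passes},\ w\text{ fails},\ p(v)<1\big)+\mathbb E|p(v)-p(w)|.\tag{6}$$
By (4) and Lemma 11(c), the set $O^b\triangle\{k\}=P^b\triangle\{j,k\}$ has any given colour with probability at most $C/H$. Therefore
$$\mathbb E\,p(v)\le\frac{Cn}H\sum_g\omega_g^v,\qquad\mathbb E|p(v)-p(w)|\le\frac{Cn}H\sum_g|\omega^v_g-\omega^w_g|,\tag{7}$$
where a superscript indicates the game.

**Receipts decrease slowly.** Let $C_y(v)\subseteq C_y(w)$, with difference $E$. We claim that
$$\sum_j\big(\tau_{yj}(v)-\tau_{yj}(w)\big)\le CH\lambda(E).\tag{8}$$

For each $j$ with $\tau_{yj}(v)>0$, fix a maximizing test for $v$ and call its colour $h_j$. By Lemma 14 it suffices to treat the set $J$ of those $j$ whose test uses one given frame. Then $|J|\le n$. Since $\eta$ is constant, we only need to sum the right side of (6) over $J$.

If $v$ passes and $w$ fails, then by Lemma 13(a) one of $X+j$, $X-j$, $O^0$, $O^1$ lies in $E$. By (1) and (4), the sets $X\pm j$ contribute at most $Cn\lambda(E)$ in total.

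The holes for $j$ lie in $\mathcal O_j=\{Z:Z\triangle\{j\}\in\mathcal T_{h_j}\}$. Suppose such a hole $O$ also lies in $\mathcal O_{j'}$ for another $j'\in J$. Then $O\triangle\{j'\}$ has colour $h_{j'}$. Lemma 15 gives $\omega^v_{h_{j'}}(y,j)=1$, and so $p(v)\ge1$. Hence only holes in
$$\mathcal O_j^*=\mathcal O_j\setminus\bigcup_{j'\in J-j}\mathcal O_{j'}$$
count in (6). These sets are disjoint, so by (1) and (4) the holes contribute at most
$$\sum_{j\in J}CH\lambda(E\cap\mathcal O_j^*)\le CH\lambda(E).$$

Finally, (5) shows that $D_{yj}$ changes only on $E^{\{j\}}$. Thus $\sum_g|u^v_g-u^w_g|\le3H\lambda(E)$. By (7), the last term of (6) is at most $Cn\lambda(E)$ for each $j$. These terms sum to at most $Cn^2\lambda(E)=CH\lambda(E)$, which proves (8).

**Payments increase slowly.** Let $C_j(v)\subseteq C_j(w)$, with difference $E$. We claim that
$$\sum_y\big(\tau_{yj}(w)-\tau_{yj}(v)\big)\le CH\lambda(E).\tag{9}$$

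For each $y$ with $\tau_{yj}(w)>0$, fix a maximizing test for $w$. As before, we may consider one frame. By Lemmas 15 and 16, each colour is used by at most $72/\theta^2$ players $y$. We apply (6) with $v$ and $w$ exchanged.

If the outcome of a run changes, then by Lemma 13(b) one of $X\pm y$, $P^0\pm y$, $P^1\pm y$ lies in $E$. The event $\mathcal T_h$ does not depend on $y$. So for a test of colour $h$, (1) and (4) bound the probability of a change by
$$C\lambda(E)+CH\lambda(E\cap\mathcal T_h).$$
Summing over $y$ gives at most $CH\lambda(E)$.

For the penalty, fix a colour $g$. The weights $\omega_g^v(y,j)$ and $\omega_g^w(y,j)$ can differ only if $u_g(y,j)>\theta/2$ in one of the two games. By Lemma 16 this happens for at most $C$ players $y$. For each of them, (1) and (5) bound the difference by $CH\lambda(E\cap\mathcal T_g)$. By (7), the penalty terms sum to at most $Cn\lambda(E)$. This proves (9).

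**Strong monotonicity.** Choose $\kappa$ so that $\kappa C\le1/4$ for the constants in (8) and (9). Let $C_i(v)\subseteq C_i(w)$, with difference $E$. Since $\lambda\le n\mu$, we get
$$\psi_i(w)-\psi_i(v)\ge\mu(E)-\tfrac14\mu(E)-\tfrac14\mu(E)\ge0.$$
So $\psi$ is a Young index. Applying (9) with $v=0$ also shows that no player pays more than a quarter of its Shapley value.

**The value at $v_n$.** Take the identity frame, a colour $h$, the player $y=y_h$ and any $j\in[n]$. The game $v_n$ always passes this test.

Suppose $Z$ is a tie with $D_{yj}(Z)\ne0$. Then $Z$ or $Z\triangle\{j\}$ lies in $C_y(v_n)=\mathcal T_h$. The second set is not a tie, so $Z\in\mathcal T_h$. Hence $\omega_g=0$ for all $g\ne h$, and (7) gives $s(v_n)\ge1-C/n$.

For large $n$ it follows that $\tau_{yj}(v_n)\ge1/2$ for all $j\in[n]$. The payments made by $y$ do not exceed its Shapley value, so $\psi_y(v_n)\ge\kappa/(2H)$. Summing over $W$ gives at least $\kappa/2$. Together with (3), this proves the theorem. ∎

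## 4.4 Intermediate results

In this section the constants $c,C$ do not depend on $\eta$. We choose $\eta$ small in terms of them, and then $n$ large.

We say that a frame *fits* $v$ if
$$\lambda\big\{Z:|\ell(Z)|=5,\ v(Z)\ne1[\ell(Z)>0]\big\}\le3\eta.$$
By (2) and Lemma 10(a), the frame of every confirmed test fits.

**Lemma 17:** If two fitting frames have different level functions $\ell$ and $\ell'$, then $\lambda(|\ell|\le5,\ |\ell'|\le5)\le C\eta$.

*Proof.* Let $M,M'$ be the player sets of the frames, and let $\Gamma$ be the union of their paths. The paths differ and have equally many edges. So some edge $ab$ of the first is not an edge of the second.

Start from $\lambda$ restricted to the event in the statement. Discard the sets that are not typical for $\Gamma$ and any of the sets $V$ used below. By Lemma 10(a) this costs at most $\eta$.

Remove $a$, $b$ and all their neighbours in $\Gamma$. Putting $a$ and $b$ back would raise $\ell$ by $22$ and $\ell'$ by at most $2$. So for one of these two choices we have $|\ell-\ell'|\ge10$, and we make that choice. Both levels remain bounded, and by (1) the resulting measure is at most $C\lambda$. The rest of the argument treats the two frames alike, so we may suppose that $\ell-\ell'\ge10$.

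*Case $|M\cap M'|\ge n/2$:* Steps in $V=M\cap M'$ change both levels equally. Take such steps until $\ell=5$, and call the result $Y$. Then $\ell'(Y)\le-5$. Now take steps up in $V=M'$ until $\ell'=-5$, and call the result $Y'$.

*Case $|M\cap M'|<n/2$:* Steps in $M\setminus M'$ change only $\ell$, and steps in $M'\setminus M$ change only $\ell'$. Use them to reach a set $Y=Y'$ with $\ell=5$ and $\ell'=-5$.

In both cases $Y\subseteq Y'$, so $v(Y)=0$ or $v(Y')=1$. The number of steps is bounded, so by Lemma 10(b) the measures of $Y$ and $Y'$ are at most $C\lambda$. Since both frames fit, the total mass is at most $C\eta$. ∎

*Proof of Lemma 14.* Give pairs $(i,Z)$ the product of counting measure and $\lambda$. The pairs with $Z\in C_i(v)$ have measure at most $n\sum_i\mathrm{Sh}_i(v)\le n$. For a fitting frame, let
$$F_\pi=\{(i,Z):i\in M,\ Z\in C_i(v),\ |\ell(Z)|\le5\}.$$

Start from the typical sets of level $-5$, which have measure at least $c$ by Lemma 10(c), and take ten steps up. By Lemma 10(b) and the fit, $v$ changes from $0$ to $1$ along the way, except on a mass of $C\eta$. The step at which it changes is a pair in $F_\pi$. So for small $\eta$, Lemma 10(b) shows that $F_\pi$ has measure at least $\gamma n$, where $\gamma>0$ is absolute.

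By Lemma 17, two such sets with different level functions intersect in measure at most $C\eta n$. If $k=\lceil2/\gamma\rceil$ different level functions fit, then
$$n\ge k\gamma n-k^2C\eta n.$$
This is false for small $\eta$. A level function determines its frame up to reversing the path, so fewer than $2k$ frames fit. ∎

*Proof of Lemma 15.* Run the test $(\pi,h,y,j')$ and put $P=P^1$. By Lemma 10(c), with probability at least some absolute $c_0>0$ the set $X$ contains $j$ and its neighbours. Then $P$ contains them too, because passing from $X+j'$ to $P$ destroys no edge.

Let $\mathcal G$ be the event that this happens and $v$ passes. Then $\Pr(\mathcal G)\ge c_0-\eta$. On $\mathcal G$ we have $P\in C_y(v)$ and $\ell(P-j)\in\{-21,-41\}$.

Suppose that $\mathcal G$ holds and $D_{yj}(P)=0$. By (5) we have $P-j\in C_y(v)$, so $v(P-j+y)=1$. Take $r\in\{16,36\}$ steps up from $P-j$ to a set $Y$ of level $-5$. By monotonicity, $v(Y+y)=1$.

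Each possible set $K$ of added players has probability at most $Cn^{-r}$, and $P=(Y+j)\triangle K$. So (1), (4) and Lemma 11(b) give, for every event $F$,
$$\Pr(Y\text{ is defined and lies in }F)\le\sum_{r}CHn^{-r}\int_F\#\{K\subseteq M:|K|=r,\ (Z+j)\triangle K\in\mathcal T_h\}\,d\lambda(Z)\le C\lambda(F).$$
By (1), the same bound holds for $Y+y$. The frame fits, so $\Pr(\mathcal G,\ D_{yj}(P)=0)\le C\eta$.

For small $\eta$ we conclude that $\Pr(D_{yj}(P)\ne0)\ge c_0/2$. By (4), this probability is at most $C\,u_h(y,j)$. The lemma follows with $\theta=c_0/(2C)$. ∎

*Proof of Lemma 16.* Fix $t\in[1/3,2/3]$ and an address $R$. For $y\notin M$, let $\beta_y(t,R)$ be the $\mathbb P_t$-probability of $C_y(v)$ given this address.

The functions $(1_{y\in Z}-t)/\sqrt{t(1-t)}$ are orthonormal under this conditional law. Since $v$ is monotone, its inner products with them are $\sqrt{t(1-t)}\,\beta_y(t,R)$. Bessel's inequality gives $\sum_y\beta_y(t,R)^2\le9/2$.

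By (5), $u_g(y,j)$ is at most the integral of $\beta_y(t,R+j)+\beta_y(t,R-j)$ against a measure on the pairs $(t,R)$. This measure does not depend on $y$ and has mass $H\lambda(\mathcal T_g)\le2$. The Cauchy–Schwarz inequality now gives $\sum_yu_g(y,j)^2\le2^2\cdot18=72$. ∎

# 5 Conclusion

## 5.1 Summary

For monotone binary classifiers, the four axioms behind SHAP do not characterize it. Among weighted voting games, they force the Shapley values only when all relevant voters are interchangeable. In general, they allow a constant share of the attribution to go to features whose total Shapley value tends to zero. In the language of voting, Young's axioms do not determine the Shapley–Shubik index within any constant factor, even with infinitely many available players.

The constant in Theorem 6 is very small, and we made no attempt to optimize it. We do not know whether it can be taken close to one, or whether the game in that theorem can be chosen to be weighted.

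# Popular Summary

Suppose a bank tells you how much each item in your application contributed to its decision. You ask why you should believe these numbers. The bank replies that its method is the only one that obeys four reasonable rules.

That reply is correct if the rules must hold for every model that outputs a number. But suppose the bank only uses models that say yes or no, and in which good news never hurts. This paper shows that other methods then obey the same four rules, and that they can disagree strongly with the standard one. A group of items that the standard method finds almost irrelevant can receive a fixed part of the credit.

# Appendix A: Probabilistic lemmas

*Proof of Lemma 10.* (a) Each player has at most $16$ others within distance two in $\Gamma$. So $V$ contains at least $n/34$ players with disjoint closed neighbourhoods. Under $\mathbb P_t$ with $t\in[1/3,2/3]$, they are independently free and present with probability at least $3^{-5}$. The same holds for free and absent. Since $34\cdot3^5<10^4$, Hoeffding's inequality gives the claim after integrating over $t$.

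(b) At bounded distance from a typical set, a step has at least $cn$ choices. So each player is chosen with probability at most $1/(cn)$, which is the first claim. For the second, apply (1) to each of the at most $n$ players and sum.

(c) The typical ties have measure at least $1/64$. Add $j$ and its neighbours, and take a bounded number of steps to reach level $s$. The added players are not free, so they are not removed. By (1) and (b), the resulting measure is at most $C\lambda$. Its support therefore has $\lambda$-measure at least $c$, and by (a) we may discard the sets that are not typical. ∎

*Proof of Lemma 11.* Colour the addresses independently and uniformly. We use the Chernoff bounds: a binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$, and above $2m$ with probability at most $e^{-m/3}$.

The count in (a) is binomial with mean at least $n^{3/2}$. The count in (b) is dominated by a binomial variable with mean $n^r/H\ge n^2$. There are only $2^nn^{O(1)}$ conditions, so (a) and (b) hold with probability tending to one.

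For (c), split the addresses into the pairs $\{R,R\triangle\{j,k\}\}$. The quantity is a sum of independent non-negative terms, one for each pair, and each term is at most $2n(2/3)^n$. By (2) its mean is at most $H^{-2}$, so its variance is at most $2n(2/3)^nH^{-2}$. By Chebyshev's inequality, it exceeds $2H^{-2}$ with probability at most $2nH^2(2/3)^n$. There are at most $n^2H^2$ such conditions, so all of them hold with probability tending to one. Summing over $g$ gives $\lambda(\mathcal T_h)\le2/H$. ∎
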